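# A Short Stability Proof for ECO-DKF under Nondegenerate Process Noise, and the Limits of Its Optimality Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** ECO-DKF, due to Sebastián, Montijano and Sagüés, is an event-triggered distributed Kalman filter whose nodes fuse predictions with trace-minimising weights. We give a short, self-contained proof of its stability theorem. If the network is observable, the graphs are periodically jointly connected and the process noise covariance is positive definite, then the noise-free errors decay exponentially. The weights may vanish and the state matrix may be singular. The proof consists of a first-order optimality condition, a dimension count and Jensen's inequality. The noise condition can be weakened to controllability, but an example shows that it cannot be dropped. A second example shows that the accompanying theorem on mean-square optimality is false as stated. We prove that its certificate guarantees spectral-norm optimality of the fusion step among unbiased linear fusions.

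## I. Introduction

A Distributed Kalman Filter (DKF) has to combine estimates whose correlations no node knows. Covariance Intersection (CI) [3] does so safely by averaging information matrices. ECO-DKF [1], [2] chooses the weights of this average by minimising the trace of the fused covariance, and reuses them to decide when to broadcast. Two properties are asserted for it: global asymptotic stability [1, Theorems 1 and 3], and mean-square optimality whenever a local certificate is positive [1, Theorem 2].

On stability, the established arguments need every link to carry a definite share of information. Battistelli and Chisci [4] use fixed weights and an invertible state matrix. Wang and Ren [5], whose filter is the closest to ECO-DKF, have the same update and cost but impose a positive lower bound on the weights. He, Xue and Fang [6] accept optimised weights only if they improve on fixed ones in the semidefinite order. Hu et al. [7] allow switching graphs, with weights bounded below and invertible dynamics. The common method is to unroll the information recursion, bound products of weights from below, and compare with an observability Gramian. It does not cover ECO-DKF, whose weights can be exactly zero.

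The proof in [1] uses three lemmas, two of them adapted from [8], a spectral argument on stacked network matrices, and a further modal argument for switching graphs. It leaves open an upper bound on the covariances, without which a decreasing Lyapunov function does not control the errors. Indeed, the proof of [1, Theorem 1] never uses observability. The proof of [1, Theorem 3] needs the fused estimate to be as good as the best input in each direction, which fails in Example 1 below.

Our main contribution is one short proof of both stability theorems (Theorem 1), under network-observability, periodic joint connectivity and positive definite process noise. It uses no stacked matrices, products of weights, Gramians or modal decompositions, and no external lemma. The idea is that a neighbour with weight zero still constrains the optimum. Consequently, if the covariances diverged, the directions of comparatively small variance would form an invariant subspace containing every measured direction. Observability rules this out.

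Two ingredients are known. The first-order condition in Lemma 1 is that of A-optimal experimental design [9], [10]. Passing from bounded covariances to stability by a Lyapunov function and convexity follows [4] and [6, Theorem 5]. We have not seen the subspace argument of Lemma 2 elsewhere.

On optimality, we cannot prove [1, Theorem 2], because Example 1 refutes it. Proposition 3 gives a weaker statement that is true.

## II. Problem formulation

The target and the $N$ sensors obey

$$
x(k+1)=Ax(k)+w(k),\qquad z_i(k)=H_ix(k)+v_i(k),
$$

with $x\in\mathbb R^n$. The noises $w\sim\mathcal N(0,Q)$ and $v_i\sim\mathcal N(0,R_i)$ are white, mutually independent and independent of the initial conditions, and $R_i\succ0$. The directed graph $G(k)$ has an edge $(i,j)$ when node $i$ receives the message of node $j$ at instant $k$. The set $\mathcal J_i(k)$ consists of these nodes $j$ and of $i$ itself. Norms are Euclidean or spectral.

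**Definition 1.** The system is *network-observable* if $(A,[H_1^T,\dots,H_N^T]^T)$ is observable.

**Definition 2.** The graphs satisfy *Periodic Joint Connectivity* (PJC) with period $t<\infty$ if $G(k)\cup\dots\cup G(k+t)$ is strongly connected for every $k$.

Let $\eta_i=\hat x_i-x$ be the error of node $i$. As in [1], stability refers to the dynamics of these errors with $w=0$ and $v_i=0$.

**Remark 1.** No condition on $Q$ is listed in [1]. However, the proof of its Lemma 2 takes $I\otimes Q$ plus a semidefinite term to be positive definite, and its experiments use $Q\succ0$. We therefore read its theorems with $Q\succ0$. Singular $Q$ is treated in Proposition 2 and Example 2.

## III. ECO-DKF algorithm

Each node starts from any $\hat x_i(0)$ and any $\hat P_i(0)\succ0$. The letter $S$ always denotes the inverse of the corresponding $P$. These inverses exist if $AA^T+Q\succ0$, which we assume throughout. Unmarked quantities refer to instant $k\ge1$, and sums run over $j\in\mathcal J_i(k)$.

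First, node $i$ predicts:

$$
\bar x_i=A\hat x_i(k-1),\qquad \bar P_i=A\hat P_i(k-1)A^T+Q. \tag{1}
$$

Next, it takes a minimiser $(\bar S_i^*,(\lambda_{ij})_j)$ of

$$
\min_{S,\lambda}\ \operatorname{Tr}(S^{-1})\quad\text{s.t.}\quad 0\prec S\preceq\sum_j\lambda_j\bar S_j,\quad \lambda_j\ge0,\quad \sum_j\lambda_j\le1, \tag{2}
$$

and forms $\bar x_i^*=\bar P_i^*\sum_j\lambda_{ij}\bar S_j\bar x_j$. Ties may be broken by any rule that ignores estimates and measurements.

Finally, with $Y_i=\sum_jH_j^TR_j^{-1}H_j$ and $y_i=\sum_jH_j^TR_j^{-1}z_j$, it corrects:

$$
\hat S_i=\bar S_i^*+Y_i,\qquad \hat x_i=\bar x_i^*+\hat P_i(y_i-Y_i\bar x_i^*). \tag{3}
$$

Until Section VI, the graph sequence is fixed, so all covariances and weights are deterministic.

## IV. Covariance bounding

The first lemma compares the fused covariance with every input, whatever weight that input receives.

**Lemma 1.** *Every minimiser of (2) has $\sum_j\lambda_{ij}=1$ and $\bar S_i^*=\sum_j\lambda_{ij}\bar S_j$. For all $j\in\mathcal J_i$ and $u\in\mathbb R^n$,*

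$$
(u^T\bar P_i^*u)^2\le \operatorname{Tr}(\bar P_i^*)\,\|u\|^2\,u^T\bar P_ju. \tag{4}
$$

*Proof.* The cost strictly decreases when $S$ increases, which gives both equalities. Write $P=\bar P_i^*$. The segment from $\bar S_i^*$ to $\bar S_j$ is feasible, so the derivative of the cost along it at $\bar S_i^*$ is nonnegative:

$$
\operatorname{Tr}P-\operatorname{Tr}(P\bar S_jP)\ge0 .
$$

Hence, by Cauchy–Schwarz,

$$
(u^TPu)^2\le(u^TP\bar S_jPu)(u^T\bar P_ju)\le\operatorname{Tr}(P)\,\|u\|^2\,u^T\bar P_ju. \qquad\blacksquare
$$

**Lemma 2.** *Under network-observability and PJC, $M:=\sup_{i,\,k\ge1}\operatorname{Tr}\bar P_i(k)$ is finite. Moreover, $\operatorname{Tr}\hat P_i(k)\le M$ for all $i$ and $k\ge1$.*

*Proof.* Let $M(k)=\max_{i,\,1\le l\le k}\operatorname{Tr}\bar P_i(l)$. Since $\bar S_i$ is feasible in (2), we have $\operatorname{Tr}\bar P_i^*\le M(k)$. Also $\hat P_i\preceq\bar P_i^*$, so only the finiteness of $M$ needs proof.

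Suppose that $M(k)\to\infty$, and define

$$
f_i(k,u)=\frac{u^T\hat P_i(k)u}{M(k)},\qquad \mathcal K_i=\{u:\ f_i(k,u)\to0\text{ as }k\to\infty\}.
$$

Each $\mathcal K_i$ is a subspace, because $\sqrt{f_i(k,\cdot)}$ is a norm. It contains the columns of $H_i^T$, because $\hat S_i\succeq H_i^TR_i^{-1}H_i$ gives $H_i\hat P_iH_i^T\preceq R_i$. Dividing (4) by $M(k)^2$ and using (1) and $M(k-1)\le M(k)$, we obtain

$$
f_i(k,u)^2\le\|u\|^2\Big(f_j(k-1,A^Tu)+\frac{u^TQu}{M(k)}\Big),\qquad j\in\mathcal J_i(k),\ k\ge2. \tag{5}
$$

*Each $\mathcal K_i$ is $A^T$-invariant.* By (5) with $j=i$, the preimage $\{u:A^Tu\in\mathcal K_i\}$ lies in $\mathcal K_i$. This preimage is the kernel of a linear map $\mathbb R^n\to\mathbb R^n/\mathcal K_i$, so its dimension is at least $\dim\mathcal K_i$. It therefore equals $\mathcal K_i$.

*All the $\mathcal K_i$ coincide.* Fix $i,j$ and let $d=(N-1)(t+1)$. For each $k>d$ there is a chain $i=i_0,\dots,i_d=j$ with $i_{s+1}\in\mathcal J_{i_s}(k-s)$. Indeed, the set of nodes reached in $s$ such steps never shrinks, and by PJC it gains a node every $t+1$ steps until it contains them all.

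Take $u\in\mathcal K_j$ and put $a_s(k)=f_{i_s}(k-s,(A^T)^su)$. By invariance, $a_d(k)\to0$. By (5), $a_{s+1}(k)\to0$ implies $a_s(k)\to0$. Thus $a_0(k)\to0$, that is, $u\in\mathcal K_i$.

The common subspace is $A^T$-invariant and contains the columns of every $H_j^T$. By network-observability it is $\mathbb R^n$, so $\operatorname{Tr}\hat P_i(k)=o(M(k))$ for all $i$. Then (1) gives $\operatorname{Tr}\bar P_i(k+1)\le M(k)$ for all $i$ and all large $k$. So $M(k)$ is eventually constant, a contradiction. ∎

## V. Stability and optimality

Multiplying the estimate in (3) by $\hat S_i$, subtracting $\hat S_ix$ and using Lemma 1 gives

$$
\hat S_i\eta_i=\sum_j\lambda_{ij}\bar S_j\bar\eta_j+\sum_jH_j^TR_j^{-1}v_j,\qquad \bar\eta_j=A\eta_j(k-1)-w(k-1). \tag{6}
$$

**Theorem 1.** *Assume network-observability, PJC and $Q\succeq qI$ with $q>0$. Let $M$ be as in Lemma 2, and put $\theta=1-q/M\in[0,1)$ and $V(k)=\max_i\eta_i(k)^T\hat S_i(k)\eta_i(k)$. Then the noise-free errors satisfy*

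$$
\|\eta_i(k)\|^2\le M\theta^kV(0)\qquad\text{for all } i \text{ and } k\ge1 .
$$

*In particular, ECO-DKF is globally asymptotically stable.*

*Proof.* Since $\bar P_j\preceq MI$, we have $A\hat P_j(k-1)A^T=\bar P_j-Q\preceq\theta\bar P_j$. By the definition of $V$, $\eta_j\eta_j^T\preceq V\hat P_j$ at instant $k-1$. Hence $\bar\eta_j\bar\eta_j^T\preceq\theta V(k-1)\bar P_j$. For every $u$, (6) and Jensen's inequality give

$$
(u^T\hat S_i\eta_i)^2\le\sum_j\lambda_{ij}(u^T\bar S_j\bar\eta_j)^2\le\theta V(k-1)\,u^T\bar S_i^*u\le\theta V(k-1)\,u^T\hat S_iu. \tag{7}
$$

Taking $u=\eta_i$ yields $V(k)\le\theta V(k-1)$. Finally, $\hat P_i\preceq MI$ gives $\|\eta_i(k)\|^2\le MV(k)$. ∎

This completes the main proof. The remaining results are complements. The first is the standard consistency of CI [3], [5], which Lemma 2 turns into a mean-square bound.

**Proposition 1.** *Let the noises be present and let $c\ge1$. If $\mathrm E[\eta_i\eta_i^T]\preceq c\hat P_i$ for all $i$ at one instant, the same holds at all later instants. Under network-observability and PJC, it follows that $\mathrm E\|\eta_i\|^2\le cM$ at those instants.*

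*Proof.* The bound at $k-1$ gives $\mathrm E[\bar\eta_j\bar\eta_j^T]\preceq c\bar P_j$. The $v_j$ in (6) are independent of one another and of the $\bar\eta_j$. So, as in (7),

$$
\mathrm E(u^T\hat S_i\eta_i)^2\le c\,u^T\bar S_i^*u+u^TY_iu\le c\,u^T\hat S_iu .
$$

This is the bound at $k$. Take traces and apply Lemma 2. ∎

**Proposition 2.** *Under network-observability and PJC, the noise-free errors also decay exponentially when $Q$ is singular, provided that $(A,Q^{1/2})$ is controllable.*

*Proof.* Controllability implies $AA^T+Q\succ0$, so Lemma 2 applies. Inequality (7) holds with $\theta=1$, so $V$ is nonincreasing.

Let $e_j$ denote the noise-free errors, scaled so that $V(k)=1$. Restart the noisy system at instant $k$ from $x(k)=0$ and $\hat x_j(k)=e_j(k)$. By (6), $\eta_i(k+n)$ has mean $e_i(k+n)$. The estimate is a function of the measurements at instants $k+1,\dots,k+n$. So the covariance of $\eta_i(k+n)$ is at least $\Sigma$, the conditional covariance of $x(k+n)$ given all these measurements.

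The matrix $\Sigma$ does not depend on $k$. Controllability makes $x(k+n)$ a nondegenerate Gaussian vector, and the measurements carry independent nondegenerate noise. Their joint covariance is therefore nonsingular, and $\Sigma\succeq\sigma I$ for some $\sigma>0$. Proposition 1 with $c=1$ gives, at instant $k+n$,

$$
e_ie_i^T\preceq\hat P_i-\Sigma\preceq(1-\sigma/M)\hat P_i .
$$

Hence $V(k+n)\le(1-\sigma/M)V(k)$, and we conclude as in Theorem 1. ∎

We turn to optimality. The certificate of [1] uses a solution $X^*$ of

$$
\max_{X\succeq0}\ \operatorname{Tr}X\quad\text{s.t.}\quad\operatorname{Tr}(X\bar S_j)\le1,\quad j\in\mathcal J_i. \tag{8}
$$

It is positive when $X^*$ has rank one and $\operatorname{Tr}X^*=\|\bar P_i^*\|$.

Consider an unbiased linear fusion $\sum_jL_j\bar x_j$, with $\sum_jL_j=I$. Call $B$ a *valid bound* for it if $B$ dominates the second moment of its error whenever $\mathrm E[\bar\eta_j\bar\eta_j^T]\preceq\bar P_j$ for all $j$, whatever the correlations.

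**Proposition 3.** *The matrix $\bar P_i^*$ is a valid bound for $\bar x_i^*$. If the certificate is positive, no unbiased linear fusion has a valid bound of smaller spectral norm.*

*Proof.* Validity is the Jensen step of Proposition 1. Write $X^*=\xi\xi^T$. Feasibility in (8) gives $\xi\xi^T\preceq\bar P_j$ for all $j$, so all prediction errors may equal $g\xi$ with one $g\sim\mathcal N(0,1)$. Every unbiased linear fusion then has error $g\xi$. Thus $B\succeq\xi\xi^T$ and $\|B\|\ge\|\xi\|^2=\|\bar P_i^*\|$. ∎

## VI. Event-triggered scheme

Under the rule of [1], a node broadcasts if its own weight was the largest in its last fusion. A node that heard no neighbour may also broadcast on the outcome of an independent coin toss. The rule does not look at estimates or measurements. Once the tosses are fixed, it only determines the sequence $G(k)$.

Theorem 1 therefore applies to every resulting sequence that satisfies PJC, with constants depending on that sequence. This is [1, Theorem 3]. When all nodes always broadcast over connected undirected graphs, PJC holds with $t=0$, which gives [1, Theorem 1]. As in those theorems, PJC is a hypothesis. We do not claim that the rule enforces it.

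## VII. Illustrative results

Both examples use the undirected path $1-2-3-4$, with all nodes broadcasting, and

$$
A=I_2,\qquad H_1=[1\ \ 0],\qquad H_2=H_3=0,\qquad H_4=[0\ \ 1].
$$

The system is network-observable. Nodes 1 and 2 have access to $z_1$, and nodes 3 and 4 to $z_4$. All nodes start from a common pair $(x_0,P_0)$.

To solve (2), let $P$ be one of the input covariances. Convexity of the cost gives, for weights summing to one,

$$
\operatorname{Tr}\Big(\sum_j\lambda_j\bar S_j\Big)^{-1}\ge\operatorname{Tr}P+\sum_j\lambda_j\big(\operatorname{Tr}P-\operatorname{Tr}(P^2\bar S_j)\big). \tag{9}
$$

So if $\operatorname{Tr}(P^2\bar S_j)<\operatorname{Tr}P$ whenever $\bar P_j\ne P$, every minimiser puts all its weight on the inputs equal to $P$.

**Example 1 (a certified step that is not mean-square optimal).** Let $R_i=1$, $Q=P_0=\operatorname{diag}(2,\tfrac12)$ and $x(0)\sim\mathcal N(x_0,P_0)$.

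At $k=1$ all predictions coincide and have covariance $\operatorname{diag}(4,1)$. At $k=2$, nodes 1 and 2 share a prediction with covariance $P=\operatorname{diag}(\tfrac{14}5,\tfrac32)$, and nodes 3 and 4 share one with covariance $P'=\operatorname{diag}(6,1)$. These are the true error covariances. Since

$$
\operatorname{Tr}(P^2P'^{-1})=\tfrac{98}{75}+\tfrac94<\tfrac{43}{10}=\operatorname{Tr}P,
$$

nodes 1, 2 and 3 select $P$. Node 4 sees only $P'$.

Every certificate at $k=1,2$ is positive. In each case the selected matrix is $\operatorname{diag}(a,b)$ with $a>b$, and every input is diagonal with first entry at least $a$. So $\operatorname{diag}(a,0)$ is feasible in (8), and the constraint $X_{11}/a+X_{22}/b\le1$ makes it the unique solution.

Node 2 now corrects with $z_1(2)$, and its mean-square error is

$$
\tfrac{14}{19}+\tfrac32=\tfrac{85}{38}>2 .
$$

Had it put all its weight on node 3, the same correction formula would have given

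$$
\tfrac67+1=\tfrac{13}7<2 .
$$

This alternative uses the same messages and memory, and it reports its exact error covariance. It thus meets the restrictions of [1, Problem 1], so [1, Theorem 2] fails. The reason is that (2) ignores $Y_i$, and may favour accuracy in a direction that is about to be measured.

**Example 2 (no convergence for a singular $Q$).** Let $R_1=2$, $R_4=4$, $Q=\operatorname{diag}(1,0)$ and $P_0=I$. Put $D_m=\operatorname{diag}\big(2+m,\tfrac4{4+m}\big)$.

Correcting with $z_1$ and predicting maps $D_0$ to $D_0$. Correcting with $z_4$ and predicting maps $D_m$ to $D_{m+1}$. Moreover,

$$
\operatorname{Tr}(D_0^2D_1^{-1})=\tfrac{31}{12}<3,\qquad \operatorname{Tr}(D_0^2D_2^{-1})=\tfrac52<3,\qquad \operatorname{Tr}(D_1^2D_2^{-1})=\tfrac{321}{100}<\tfrac{19}5,
$$

while $\operatorname{Tr}D_0=3$ and $\operatorname{Tr}D_1=\tfrac{19}5$. By (9), each node selects the available $D_m$ of lowest index.

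The predicted covariances are therefore all $D_0$ at $k=1$, then $(D_0,D_0,D_1,D_1)$ at $k=2$, and $(D_0,D_0,D_1,D_2)$ for all $k\ge3$. From $k=2$ on, node 2 gives node 3 weight zero. Nodes 1 and 2 never change their estimate of the second coordinate, so any initial error in it persists. Some hypothesis on $Q$ is thus necessary.

## VIII. Conclusions

ECO-DKF is exponentially stable under network-observability, PJC and positive definite process noise, and more generally when $(A,Q^{1/2})$ is controllable. No lower bound on the weights is needed, because the optimality condition (4) passes information along every link. A positive certificate shows that the fused prediction has the smallest valid bound in spectral norm among unbiased linear fusions. It does not show that the corrected estimate has the smallest mean-square error.
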